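# COUNTING SAMPLE-PATH ROOTS: A $q^{2/3}$ LAW FOR RANDOMLY SHIFTED EQUATIONS AT LARGE SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what can be guaranteed about sample average approximation when one knows only how many roots the sample paths have. Consider $q$ equations in $q$ unknowns, with $n$ i.i.d. locally Lipschitz sample paths and noise of Euclidean norm at most $\sigma$. Suppose that each nonnegative combination of the paths attains almost every value at most $M$ times in expectation. Exact sample-path roots can be poor even when $M=1$. Suppose instead that the right-hand side is replaced by a small Gaussian vector and that $n\ge Cq^{23}$. We show that, with probability $1-\alpha$, every solution then has quality-gap $O\big(\sigma\sqrt{(q^{2/3}+\log(M/\alpha))/n}\big)$, whatever the domain and the Lipschitz constants. For $M$ above an absolute constant, $\alpha\le1/4$ and large $n$, no distribution of the shift achieves a better order over this class. For unconstrained monotone equations with bounded noise and $n\ge Cq^{23}$, the result improves the known order $\sqrt{q/n}$ to $q^{1/3}/\sqrt n$.

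## 1 INTRODUCTION AND MOTIVATION

A stochastic root-finding problem (SRFP) asks for a zero of a function $g$ that is observed only through simulation. Sample average approximation (SAA) replaces $g$ by an average $G_n$ of $n$ sample paths. A solution $x$ is judged by its *quality-gap* $\|g(x)\|$.

Pasupathy (2009) controls this gap through uniform convergence. His sample-size rule (Theorem 6) accordingly charges $\log|\mathfrak D|$, with one term of a union bound for each feasible point. Yet his example of what goes wrong without uniform convergence works by giving $G_n$ an additional root. This suggests counting roots instead of feasible points, and leads to three questions.

- **Q.1** Does a bound on the number of sample-path roots control their quality-gap?
- **Q.2** If not, does it do so after a small random shift of the equation, and at what rate?
- **Q.3** What is the resulting complexity? In particular, must the sample size grow like $q/\varepsilon^2$, as covering arguments suggest?

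The answer to Q.1 is no. For Q.2 and Q.3, with bounded noise and small $\varepsilon$, a sample size of order
$$\sigma^2\,\frac{q^{2/3}+\log(M/\alpha)}{\varepsilon^2}$$
suffices, where $M$ is the root count defined in Section 2. This order is the best possible for shifted SAA once $M$ exceeds an absolute constant and $\alpha\le 1/4$.

The closest earlier work concerns convex optimization and monotone operators. Tian and Royset (2025) showed that uniform laws of large numbers fail for subdifferentials. Areces, Duchi, and Sommers (2026a) exhibited sample-path minimizers with a large gap, and gave a consistent procedure without a rate. Areces, Duchi, and Sommers (2026b) then obtained a gap of order $\sqrt{q/n}$ for monotone problems by using a random shift, or "tilt." Their result allows constraints and does not need our large-sample condition. Ours dispenses with monotonicity and lowers the power of $q$.

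The shift itself is the objective perturbation of Chaudhuri, Monteleoni, and Sarwate (2011). In the special setting of $q$ sequentially chosen mean estimates, added noise is known to give sample sizes of order $\sqrt q$, up to logarithms (Bassily et al. 2016). Solution counts have also been used to prove uniform convergence (Karpinski and Macintyre 1997). Theorem 1 below shows that our count gives no uniform-convergence bound.

Section 2 states the problem. Sections 3, 4 and 5 answer Q.1, Q.2 and Q.3 in turn, and Section 6 records what remains open.

## 2 PROBLEM STATEMENT AND NOTATION

**Given:** An open set $\mathfrak D\subset\mathbf R^q$ and i.i.d. sample paths $Y_i=Y(\cdot,\xi_i):\mathfrak D\to\mathbf R^q$, $i\le n$, with mean $g$ and average $G_n$.

**Find:** A point of $\pi^*(\varepsilon)=\{x\in\mathfrak D:\|g(x)\|\le\varepsilon\}$.

We use three assumptions.

- **A.1** $Y$ is jointly measurable, and each $Y(\cdot,\xi)$ is locally Lipschitz.
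- **A.2** $\|Y(x,\xi)-g(x)\|\le\sigma$ for all $x$ and $\xi$.
- **A.3** There is $M\ge1$ such that, for every $w\in[0,\infty)^n$ and almost every $b\in\mathbf R^q$,
$$\mathrm E\,\#\Big\{x\in\mathfrak D:\sum_i w_iY_i(x)=b\Big\}\le M .$$

No bound on the Lipschitz constants is assumed. A.3 holds with $M=1$ for monotone paths, because the inverse of a monotone map takes at most one value almost everywhere. It also holds with $M=1$ for triangular paths, whose $j$th component depends only on $x^1,\dots,x^j$ and increases strictly in $x^j$. Triangular paths need not be monotone.

Our notation is as follows: (i) $S_n(b)=\{x\in\mathfrak D:G_n(x)=b\}$; (ii) $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm; (iii) $\mathbb B(x,r)$ is an open ball; (iv) $T_m$ is the Chebyshev polynomial of degree $m$; (v) $L=q^{1/3}$; (vi) $c,C,C_0,C_1,\dots,q_0,M_0$ are positive absolute constants.

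## 3 CONSISTENCY

We first observe that exact roots are not uniformly consistent over this class, even when they are unique.

**Theorem 1.** *For every $n$ there is a problem on $\mathbf R^2$ that satisfies A.1–A.3 with $M=1$ and $\sigma=2$, and whose sample-path root has quality-gap at least $1/2$ with probability one.*

*Proof.* Let $\xi$ be uniform on $\{1,\dots,2n\}$, and put $a_j=(n+1)^{-j}$. Samples with different histograms $h$ give different averages $v_h$ of $a_{\xi_1},\dots,a_{\xi_n}$. Choose tent functions $\chi_h$ with disjoint supports and peak value $\chi_h(v_h)=1$. Set
$$Y(x,\xi)=\Big(x^1-a_\xi,\ \ x^2-\sum_h\chi_h(x^1)\,1\{h_\xi=0\}\Big).$$
These paths are triangular. A sample with histogram $h$ has the root $(v_h,0)$. At least half of the values of $\xi$ are absent from the sample, so the second component of $g(v_h,0)$ is at most $-1/2$. ∎

Theorem 1 parallels Proposition 1 of Areces, Duchi, and Sommers (2026a). The digits of the root reveal the sample, and the purpose of a random shift is to erase those digits.

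## 4 SPEED OF CONVERGENCE

The next result has the form of Theorem 6(i) of Pasupathy (2009), with $M$ in the place of $|\mathfrak D|$.

**Theorem 2.** *Assume A.1–A.3. Let $B\sim N\big(0,\sigma^2 I/(nq^{1/3})\big)$ be independent of the sample. If $n\ge Cq^{23}$ and $\varepsilon\ge C\sigma q^{1/3}/\sqrt n$, then*
$$\Pr\{S_n(B)\not\subseteq\pi^*(\varepsilon)\}\le 2M\exp\Big(-\frac{n\varepsilon^2}{1024\,\sigma^2}\Big).$$

The theorem covers all solutions at once, but does not assert that a solution exists.

The proof compares the intensity of solutions under equal weights with their intensity under random weights, many of which are zero. The paths with weight zero then serve as an independent test sample. Since the Jacobian determinant has degree $q$, a direct comparison would lose a factor exponential in $q$. We instead let the variance of the weights range over $[1,4L^2]$ and extrapolate to variance zero. This loses only $e^{O(q/L)}=e^{O(L^2)}$.

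Several ingredients are borrowed. Intensities of roots are used by Skovgaard (1990). Testing on unused observations is the idea behind sample compression (Littlestone and Warmuth 1986). Reduction to a univariate polynomial is familiar from Nisan and Szegedy (1994). Replacing variables of small influence by Gaussians follows Mossel, O'Donnell, and Oleszkiewicz (2010).

In the proof we scale so that $\sigma=1$. The density of $B$ is then $\phi(y)\propto e^{-nL\|y\|^2/2}$. Let $\mathcal S$ be the set of the $50q+1$ extreme points of $T_{50q}$, transplanted affinely from $[-1,1]$ to $[1,4L^2]$.

**Lemma 1.** *For every real polynomial $p$ of degree at most $2q$ and every $a\in\mathbf R$, there is a real $\tau$ with $\tau^2\in\mathcal S$ and*
$$|p(\tau)|\,e^{a\tau-6L\tau^2}\ge e^{-38L^2}|p(0)|.$$

*Proof.* The function $Q(s)=p(\sqrt s)\,p(-\sqrt s)\,(1-s/(4L^2))^{48q}$ is a polynomial of degree at most $50q$. The Lagrange coefficients that express $Q(0)$ through the values on $\mathcal S$ alternate in sign. Their absolute sum is therefore
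$$T_{50q}\Big(\frac{4L^2+1}{4L^2-1}\Big)\le\Big(\frac{2L+1}{2L-1}\Big)^{50q}\le e^{75L^2}.$$
Hence, for some $\tau^2\in\mathcal S$,
$$p(0)^2\le e^{75L^2}\,\big(|p(\tau)|e^{a\tau-6L\tau^2}\big)\big(|p(-\tau)|e^{-a\tau-6L\tau^2}\big).$$
One of $\pm\tau$ has the required property. ∎

We now define random weights $W$ whose law depends only on $n$ and $q$. Draw $s$ uniformly from $\mathcal S$, and draw a uniformly random subset $A\subset\{1,\dots,n\}$. Put $\kappa=1/(4L\sqrt{\log n})$. Given $s$ and $A$, the weights are independent:

- for $i\in A$, $W_i=1+\kappa\sqrt s\,\gamma_i$, with $\gamma_i$ standard normal;
- for $i\notin A$, $W_i=1+s$ with probability $1/(1+s)$, and $W_i=0$ otherwise.

**Lemma 2.** *Let $n\ge C_0q^{23}$. Fix vectors $g,y_1,\dots,y_n\in\mathbf R^q$ and $q\times q$ matrices $J_1,\dots,J_n$. Put $t=\|g\|$, and suppose that*
$$\|y_i-g\|\le1,\qquad \Big\|\frac1n\sum_iy_i\Big\|\le \frac t4,\qquad t\ge \frac{C_1L}{\sqrt n}.$$
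*Define $z_i=\langle g-y_i,g/t\rangle$ and*
$$I(w)=\Big|\det\Big(\frac1n\sum_iw_iJ_i\Big)\Big|\ \phi\Big(\frac1n\sum_iw_iy_i\Big).$$
*Then*
$$I(\mathbf 1)\le1000q\,e^{38L^2+2Lt\sqrt n}\ \mathrm E\Big[I(W)\,1\{W\ge0\}\,1\Big\{\sum_{i:W_i=0}z_i\ge \frac{nt}{16}\Big\}\Big].$$

*Proof.* The hypotheses give $t\le4/3$ and $\|y_i\|\le7/3$. Regard $V_i=(y_i,J_i)$ as a vector of dimension $d=q+q^2$. Let $\bar V=(\bar y,\bar J)$ be the average of the $V_i$.

*Step 1: heavy and light indices.* For $i\notin A$ let
$$\ell_i=\min\Big\{\|u\|^2: V_i=\sum_{j\in A}u_jV_j\Big\}\in[0,\infty].$$
Consider the matrix with columns $V_j$, $j\in A\cup\{i\}$. The $i$th diagonal entry of the orthogonal projection onto its row space is $\ell_i/(1+\ell_i)$, read as $1$ when $\ell_i=\infty$. Such a projection has trace at most $d$. The sets $A$ and $A\cup\{i\}$ are equally likely, so
$$\mathrm E\sum_{i\notin A}\frac{\ell_i}{1+\ell_i}\le d .$$
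(This argument is from Cohen et al. 2015.) Call $A$ *regular* if the sum is at most $2d$. This has probability at least $1/2$.

Put $\theta=40dL^2/\sqrt n\le1$. Divide the complement of $A$ into the heavy set $H=\{i:\ell_i>\theta\}$ and the light set $\Lambda=\{i:\ell_i\le\theta\}$. For regular $A$,
$$|H|\le\frac{4d}\theta=\frac{\sqrt n}{10L^2},\qquad\sum_{i\in\Lambda}\ell_i\le4d.\tag{1}$$
Fix a regular $A$ for Steps 2 and 3.

*Step 2: a Gaussian line.* Average over the heavy weights alone, and define
$$F_s(J)=\mathrm E\det\Big(J+\frac1n\sum_{i\in H}(W_i-1)J_i\Big).$$
For $i\in H$ and $j\ge1$ we have $\mathrm EW_i^j=(1+s)^{j-1}$. Thus $F_s(J)$ is a polynomial in $(s,J)$, and $F_0(J)=\det J$.

With independent standard normals $\gamma_i$, put
$$\zeta=(\zeta^y,\zeta^J)=\frac1n\Big(\kappa\sum_{i\in A}\gamma_iV_i+\sum_{i\in\Lambda}\gamma_iV_i\Big).$$
For each $\zeta$, the polynomial $p(\tau)=F_{\tau^2}(\bar J+\tau\zeta^J)$ has degree at most $2q$, and $p(0)=\det\bar J$.

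Since $\mathrm E\|\zeta^y\|^2\le6/n$, the event $\|\zeta^y\|^2\le12/n$ has probability at least $1/2$. On this event,
$$\phi(\bar y+\tau\zeta^y)\ge\phi(\bar y)\,e^{a\tau-6L\tau^2},\qquad a=-nL\langle\bar y,\zeta^y\rangle .$$
Also $\|\bar y+\tau\zeta^y\|\le t$ for $|\tau|\le2L$, provided $C_1\ge10$. By Lemma 1, there is then an $s\in\mathcal S$ for which one of the points $\bar V\pm\sqrt s\,\zeta$ lies in
$$\mathcal G_s=\big\{(y,J):\ \|y\|\le t,\ \ |F_s(J)|\,\phi(y)\ge e^{-38L^2}I(\mathbf 1)\big\}.$$
The law of $\zeta$ is symmetric, so
$$\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\Pr\{\bar V+\sqrt s\,\zeta\in\mathcal G_s\}\ge\frac1{4|\mathcal S|}\ge\frac1{204q}.\tag{2}$$

*Step 3: back to the actual weights.* Let
$$V^*=(y^*,J^*)=\bar V+\frac1n\sum_{i\notin H}(W_i-1)V_i .$$
This vector is obtained from $\bar V+\sqrt s\,\zeta$ by replacing $\sqrt s\,\gamma_i$ with $W_i-1$ for each $i\in\Lambda$. Both variables have mean $0$ and variance $s$. Their third absolute moments are at most $1.6s^{3/2}$ and $s^2$, respectively.

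Define
$$f(v)=\Pr\Big\{v+\frac{\kappa\sqrt s}{n}\sum_{j\in A}\gamma_jV_j\in\mathcal G_s\Big\}.$$
For $i\in\Lambda$, adding $rV_i/n$ to $v$ amounts to translating $(\gamma_j)_{j\in A}$ by $r$ times a vector of length $\sqrt{\ell_i}/(\kappa\sqrt s)$. The third derivative of the standard normal density has $L^1$ norm at most $\sqrt6$. Hence
$$\Big|\frac{d^3}{dr^3}f(v+rV_i/n)\Big|\le\frac{\sqrt6\,\ell_i^{3/2}}{\kappa^3s^{3/2}}.$$
Make the replacements one at a time and apply Taylor's formula. By (1), the probability of $\mathcal G_s$ changes by at most
$$\frac{2L}{\kappa^3}\sum_{i\in\Lambda}\ell_i^{3/2}\le\frac{8dL\sqrt\theta}{\kappa^3}\le\frac{Cq^{14/3}(\log n)^{3/2}}{n^{1/4}}\le\frac1{2000q}.\tag{3}$$
The last inequality holds for large $C_0$, because $23/4>17/3$.

*Step 4: the test sample.* Now let $A$ be random again. The probability that some $W_i$ with $i\in A$ is nonpositive is at most $1/n$.

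Given $s$, the events $\{W_i=0\}$ are independent and have a common probability of at least $1/4$. Moreover, $|z_i|\le1$ and $\sum_iz_i\ge3nt/4$. Hoeffding's inequality gives
$$\Pr\Big\{\sum_{i:W_i=0}z_i<nt/8\Big\}\le e^{-nt^2/128}.$$

Let $\mathcal E$ be the event that $A$ is regular, the weights in $A$ are positive, $V^*\in\mathcal G_s$, and $\sum_{i\in\Lambda:W_i=0}z_i\ge nt/8-|H|$. This event does not involve the heavy weights. By (2) and (3), for large $C_0$ and $C_1$,
$$\Pr(\mathcal E)\ge\frac12\Big(\frac1{204q}-\frac1{2000q}\Big)-\frac1n-e^{-nt^2/128}\ge\frac1{1000q}.$$

On $\mathcal E$, whatever the heavy weights are, (1) gives
$$\sum_{i:W_i=0}z_i\ge\frac{nt}8-2|H|\ge\frac{nt}{16},\qquad\Big\|\frac1n\sum_iW_iy_i-y^*\Big\|\le\frac{28L^2|H|}{3n}\le\frac1{\sqrt n}.$$
Since $\|y^*\|\le t$, the factor $\phi$ in $I(W)$ is at least $e^{-2Lt\sqrt n}\phi(y^*)$. The average of the absolute determinant over the heavy weights is at least $|F_s(J^*)|$. The definition of $\mathcal G_s$ and the bound on $\Pr(\mathcal E)$ complete the proof. ∎

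*Proof of Theorem 2.* Define $I_x(w)$ as in Lemma 2, with $y_i=Y_i(x)$ and $J_i=\nabla Y_i(x)$. Take $J_i=0$ where the derivative does not exist.

The area formula states that, for a locally Lipschitz map $G$ and a Borel set $U\subset\mathfrak D$,
$$\int_U|\det\nabla G|\,\phi(G)\,dx=\int\#\{x\in U:G(x)=b\}\,\phi(b)\,db .$$
With $W$ independent of the sample, A.3 therefore gives
$$\int_{\mathfrak D}\mathrm E\big[I_x(W)1\{W\ge0\}\big]dx\le M.\tag{4}$$

Fix $x$ with $t=\|g(x)\|>\varepsilon$. Given $W$, the quantity $I_x(W)$ does not depend on the paths with $W_i=0$. The corresponding $z_i$ are independent, centered, and bounded by $1$. Their sum is at least $nt/16$ with probability at most $e^{-nt^2/512}$. Lemma 2 yields
$$\mathrm E\big[I_x(\mathbf 1)1\{\|G_n(x)\|\le\varepsilon/4\}\big]\le1000q\,e^{38L^2+2Lt\sqrt n-nt^2/512}\ \mathrm E\big[I_x(W)1\{W\ge0\}\big].$$
Since $t>\varepsilon\ge CL/\sqrt n$, the coefficient on the right is at most $e^{-n\varepsilon^2/1024}$ for large $C$.

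Integrate over $U=\{x:\|g(x)\|>\varepsilon\}$. By the area formula, (4) and Markov's inequality,
$$\Pr\{S_n(B)\cap U\ne\emptyset,\ \|B\|\le\varepsilon/4\}\le Me^{-n\varepsilon^2/1024}.$$
Finally, $\mathrm E\|B\|\le L/\sqrt n\le\varepsilon/8$. Gaussian concentration gives $\Pr\{\|B\|>\varepsilon/4\}\le e^{-n\varepsilon^2/128}$. ∎

Because no Lipschitz constant appears, Theorem 2 extends to discontinuous monotone paths. For a monotone map $G:\mathbf R^q\to\mathbf R^q$, write
$$\bar G(x)=\bigcap_{r>0}\overline{\mathrm{conv}}\,G(\mathbb B(x,r))$$
for its maximal monotone extension. If $G$ selects subgradients of a convex function, then $\bar G$ is the subdifferential.

**Corollary 1.** *Let the paths be jointly measurable and monotone on $\mathbf R^q$, let A.2 hold, and let $0\in\bar g(x^*)$. Take $n$, $\varepsilon$ and $B$ as in Theorem 2. For $\lambda>0$, let $X_n$ be the unique solution of $B\in\bar G_n(x)+\lambda x$. Then, with probability at least $1-2e^{-n\varepsilon^2/(1024\sigma^2)}$,*
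$$\mathrm{dist}(0,\bar g(X_n))\le\varepsilon+\lambda\|x^*\|.$$

*Proof.* Convolve each path with a smooth probability density supported in $\mathbb B(0,1/m)$, and add $\lambda x$. The new paths are smooth and strongly monotone. They satisfy A.1–A.3 with the same $\sigma$ and with $M=1$.

Monotone maps on $\mathbf R^q$ are locally bounded. By strong monotonicity, the solutions $X^{(m)}$ of the new shifted problems therefore form a bounded sequence. Each limit point solves the inclusion, so $X^{(m)}\to X_n$.

By Theorem 2 and Fatou's lemma, with the stated probability the gap of $X^{(m)}$ is at most $\varepsilon$ for infinitely many $m$. Passing to a limit gives $v\in\bar g(X_n)$ with $\|v+\lambda X_n\|\le\varepsilon$. Since $\langle v,X_n-x^*\rangle\ge0$,
$$\|v\|\le\|v+\lambda(X_n-x^*)\|\le\varepsilon+\lambda\|x^*\|.\qquad∎$$

The parameter $\lambda$ may be arbitrarily small. For $n\ge Cq^{23}$ the gap is thus of order $\sigma q^{1/3}/\sqrt n$, compared with the order $\sqrt{q/n}$ of Areces, Duchi, and Sommers (2026b).

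## 5 SAMPLE SIZING AND COMPLEXITY

By Theorem 2, all solutions of the shifted problem are $\varepsilon$-roots with probability $1-\alpha$ as soon as
$$n\ge C\max\Big\{q^{23},\ \sigma^2\,\frac{q^{2/3}+\log(M/\alpha)}{\varepsilon^2}\Big\}.$$
The next theorem shows that the exponent $2/3$ cannot be lowered.

**Theorem 3.** *Let $q\ge q_0$, $n\ge q^2$ and $r=cq^{1/3}/\sqrt n$. There is a problem with a true root that satisfies A.1–A.3 with $\sigma=1$ and $M=50$, and for which*
$$\Pr\{S_n(b)\not\subseteq\pi^*(r)\}\ge0.9\qquad\text{for every }\|b\|\le r.$$

The construction puts a Chebyshev polynomial into the Jacobian determinant, reversing Lemma 1.

Take an odd integer $\nu\in[L,L+2]$. Put $N=\lfloor q/(2\nu)\rfloor$, and let $k$ be the largest even integer at most $N/100$. For large $q$,
$$N\le200k,\qquad16\nu\le N,\qquad\nu N+k\le q-1,\qquad q^{2/3}/500\le k\le q^{2/3}.$$
Let $P(y)=T_\nu(y)/(\nu y)$. This polynomial has real zeros $\beta_1,\dots,\beta_{\nu-1}$. Let $\Gamma$ be an $N\times N$ symmetric Gaussian matrix with density proportional to $e^{-N\|\Gamma\|_F^2/4}$. For $\tau>0$ define
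$$h(\tau)=\tau^k\,\mathrm E|\det P(\tau\Gamma)|,\qquad a(\tau)=h(\tau)\min\{1,1/(8\tau)\}^{q-1}.$$

**Lemma 3.** *For $q\ge q_0$, the function $a$ attains its maximum at some $\tau_*\in(0,C_2/\nu]$.*

*Proof.* We use two standard facts about $\Gamma$ (Anderson, Guionnet, and Zeitouni 2010).

- As $N\to\infty$, $\Pr\{\|\Gamma\|\le3,\ \|\Gamma\|_F^2\ge N/2\}\to1$.
- A function that is 1-Lipschitz in $\|\cdot\|_F$ deviates from its median by $u$, in a given direction, with probability at most $e^{-Nu^2/4}$.

Let $\lambda_i$ be the eigenvalues of $\Gamma$. The Frobenius distance $f_1$ from $\Gamma$ to the matrices of norm at most $3$ satisfies $f_1^2=\sum_i(|\lambda_i|-3)_+^2$. Its median is zero, so $\mathrm Ee^{Nf_1^2/8}\le2$.

The distance $f_2$ to the matrices of rank at most $2k$ has median at least $\sqrt{N/2-18k}\ge\sqrt N/2$. Hence $f_2>\sqrt N/4$, except with probability $e^{-N^2/64}$. When $f_2>\sqrt N/4$, at least $2k$ eigenvalues have modulus at least $1/4$.

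On $[-1,1]$ we have $|T_\nu(y)|=|\sin(\nu\arcsin y)|$, and outside it $|T_\nu(y)|\le(2|y|)^\nu$. Thus $|P(y)|\ge1/2$ for $|y|\le1/\nu$. Also, for all $y$,
$$|P(y)|\le\min\{1,1/(\nu|y|)\}\,\max\{1,2|y|\}^\nu .$$
Furthermore,
$$\max\{1,2\tau|\lambda|\}\le\max\{1,8\tau\}\,e^{(|\lambda|-3)_+^2}.$$

Put $\tau'=\min\{\tau,1/8\}$. Multiply these bounds over the eigenvalues, and use $\nu N+k\le q-1$ and the Cauchy–Schwarz inequality. This gives
$$\nu^ka(\tau)\le2\Big(\frac{16}{\nu\tau'}\Big)^k+2\nu^ke^{-N^2/128}.$$
On the other hand, the event $\|\Gamma\|\le3$ shows that
$$\nu^ka\big(1/(3\nu)\big)\ge3^{-k}2^{-N-1}.$$
Since $N\le200k$, for large $C_2$ and $q_0$ we get $a(\tau)<a(1/(3\nu))$ whenever $\tau\ge C_2/\nu$. The lemma follows because $a$ is continuous and $a(0+)=0$. ∎

*Proof of Theorem 3.* Take the following independent variables: a random sign $z$, a vector $\eta$ uniform on $[-1/(4\sqrt q),1/(4\sqrt q)]^q$, and the matrix $\Gamma$. Form the $q\times q$ block-diagonal matrix
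$$J=\mathrm{diag}\big(zI_k,\ \tau_*\sqrt n\,\Gamma-\beta_1I_N,\ \dots,\ \tau_*\sqrt n\,\Gamma-\beta_{\nu-1}I_N,\ I\big).$$

The domain consists of disjoint balls $\mathbb B(x_j,\rho)$, called cells. Each cell has a label $g_j$ in the grid
$$\Delta\mathbf Z^q\cap\big([-1,1]\times\{y\in\mathbf R^{q-1}:\|y\|\le2r\}\big),$$
and every grid point labels exactly $R$ cells. On cell $j$, using an independent copy of $(z,\eta,\Gamma)$, set
$$Y(x)=g_j+\tfrac14ze_1+\eta+J(x-x_j).$$
Put $\Theta=R\,\mathrm{vol}(\mathbb B(0,\rho))/\Delta^q$.

*Determinants and parameters.* By scaling, it suffices to check A.3 for probability vectors $w$. Write $z^w,\eta^w,J^w$ for the weighted averages over the $n$ paths, and put $\tau=\tau_*\sqrt n\,\|w\|$.

The matrix $\sum_iw_i\Gamma_i$ has the law of $\|w\|\Gamma$. Khintchine's inequality gives $\mathrm E(z^w)^k\le(k-1)!!\,\|w\|^k$. If $p_0$ is the leading coefficient of $P$, it follows that
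$$\mathrm E|\det J^w|\le K\,h(\tau),\qquad K=\frac{(k-1)!!}{|p_0|\,(\tau_*\sqrt n)^k}.\tag{5}$$

For equal weights, counting pairings and using $n\ge k^2$ gives $\mathrm E(z^w)^k\ge\frac78(k-1)!!\,n^{-k/2}$. Since $(k-1)!!\ge(k/e)^{k/2}$, the range $|z^w|<\frac13\sqrt{k/n}$ contributes at most $\frac e9(k-1)!!\,n^{-k/2}$. So, for equal weights,
$$\mathrm E\big[|\det J^w|\,1\{|z^w|\ge\tfrac13\sqrt{k/n}\}\big]\ge\tfrac12K\,a(\tau_*).\tag{6}$$

We now fix the parameters in the following order.

1. Replace $\Gamma$ by $\Gamma1\{\|\Gamma\|\le u\}$, which makes $J$ bounded. By dominated convergence, for large $u$ the left sides of (5) and (6) change by at most $Ka(\tau_*)/10$, uniformly in $w$.
2. Choose $\Delta$ small enough for the two grid estimates below.
3. Choose $R$ large and $\rho$ small, so that $\Theta Ka(\tau_*)=20$ and $\rho\sup\|J\|\le r/4$.

A.1 and A.2 then hold with $\sigma=1$.

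*The number of solutions.* The coordinates of $\eta^w$ are independent and have a symmetric unimodal density. Ball (1986) proved that a combination, with coefficient vector $w$, of independent uniforms on $[-\frac12,\frac12]$ has density at most $\sqrt2/\|w\|$. Each coordinate density is therefore at most $3\sqrt q/\|w\|\le3\sqrt{qn}$.

Let $f_w$ be the density of $\eta^w$. For each $b$, a cell almost surely contains at most one solution. The expected total number of solutions is
$$\sum_j\int_{\mathbb B(0,\rho)}\mathrm E\big[|\det J^w|\ f_w(b-g_j-\tfrac14z^we_1-J^wx)\big]dx.\tag{7}$$

A Riemann sum of a unimodal density is at most $1$ plus the mesh times its maximum. In the last $q-1$ coordinates we may alternatively multiply the maximum density by the number of grid points. The unit ball of $\mathbf R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence, for small $\Delta$ and uniformly in $y$ and $w$,
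$$\Delta^q\sum_{v\in\text{grid}}f_w(y-v)\le2\min\{1,C_3r/\|w\|\}^{q-1}\le2\min\{1,1/(8\tau)\}^{q-1}.$$
The second inequality holds for small $c$, because $r\sqrt n\,\tau_*\le cC_2$ by Lemma 3.

By (5) and the maximality of $a(\tau_*)$, the sum (7) is at most $2.2\,\Theta Ka(\tau_*)=44$. Add one further cell on which $Y(x)=x-x_0$. The problem now has a true root, and A.3 holds with $M=50$.

*The number of poor solutions.* Take equal weights and $\|b\|\le r$. Restrict (7) to the cells with $|g_j^1|\ge2r$. Every point of such a cell has quality-gap greater than $r$.

Suppose that $|z^w|\ge\frac13\sqrt{k/n}$. For small $c$ this gives $|z^w|/4\ge4r$. For large $q_0$ we have $\|\eta^w\|\le r/2$ with probability at least $0.9$. In that case, for $\|x\|<\rho$,
$$b-\tfrac14z^we_1-J^wx-\eta^w\in\{2r\le|y^1|\le1\}\times\{\|(y^2,\dots,y^q)\|\le2r\}.$$
The density $f_w$ is continuous and compactly supported, so its Riemann sums over this region converge uniformly under translation. For small $\Delta$, the restricted grid sum of $\Delta^qf_w$ is therefore at least $1/2$.

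By (6), the expected number of poor solutions is at least $\Theta\cdot\frac12\cdot\frac25Ka(\tau_*)=4$. This number is a sum of independent indicators, one for each cell. It vanishes with probability at most $e^{-4}<0.1$. ∎

We can now answer Q.3. Call $\varepsilon$ *attainable* if there is a random shift $B$, independent of the sample, such that
$$\Pr\{S_n(B)\not\subseteq\pi^*(\varepsilon)\}\le\alpha$$
for every problem satisfying A.1–A.3. The law of $B$ may depend on $n,q,\sigma,M,\alpha$ and $\varepsilon$, but not on the problem. Let $\varepsilon^*(n)$ be the infimum of the attainable values.

**Theorem 4.** *Let $q\ge1$, $M\ge M_0$ and $0<\alpha\le1/4$. For all sufficiently large $n$,*
$$c\,\sigma\sqrt{\frac{q^{2/3}+\log(M/\alpha)}n}\ \le\ \varepsilon^*(n)\ \le\ C\,\sigma\sqrt{\frac{q^{2/3}+\log(M/\alpha)}n}.$$

*Proof.* The upper bound follows from Theorem 2. For the lower bound, let $\sigma=1$ and let $B$ attain $\varepsilon$. The problem $Y(x)=x$ shows that $\Pr\{\|B\|\le\varepsilon\}\ge3/4$. For $q\ge q_0$, Theorem 3 then forces $\varepsilon>cq^{1/3}/\sqrt n$.

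Next take $\lfloor M\rfloor$ disjoint balls $\mathbb B(x_j,2+\varepsilon)$. On the $j$th ball let $Y(x)=x-x_j-z_je_1$, with independent random signs $z_j$. Let $p$ be the probability that an average of $n$ random signs exceeds $\varepsilon$. For $\|b\|\le\varepsilon$, each ball independently contains a solution with gap above $\varepsilon$, with probability at least $p$.

Suppose that $n\varepsilon^2\le\frac12\log(M/\alpha)$. For large $n$, the central limit theorem gives $p\ge c\sqrt{\alpha/M}$. Hence $\lfloor M\rfloor p\ge8\alpha$ if $M_0$ is large. The failure probability is then at least $\frac34(1-e^{-8\alpha})>\alpha$, a contradiction.

Combining the two bounds proves the theorem for $q\ge q_0$. For $q<q_0$, the second bound alone suffices. ∎

## 6 REMARKS AND OPEN QUESTIONS

For a single smooth problem with a unique nondegenerate root, the usual central limit theorem gives a gap of order $\sigma/\sqrt n$, but only from a sample size that depends on the problem. Theorem 4 identifies the price of a guarantee that is uniform over all problems with a given root count. For fixed $M\ge M_0$ and $\alpha\le1/4$, that price is a factor of order $q^{1/3}$.

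The threshold $Cq^{23}$ comes from the Gaussian replacement in (3), and we have not optimized it. Our results do not determine the worst-case gap for smaller samples.

The lower bound concerns guarantees for all solutions of a shifted sample-path problem, and not arbitrary estimators. Its example is not monotone and has a disconnected domain. The exponent in Corollary 1, and more generally the exponent for $M=1$, may therefore be improvable.
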